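# Optimal Forward Processes and the Exact Variational Gap of Diffusion Models on Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the forward process is a popular way to improve a diffusion model, but it is not known how much it can achieve. We answer this question exactly for the Ising mixed $p$-spin glasses, at every temperature. We allow any forward process that noises the data coordinate by coordinate. It may be Gaussian, discrete or autoregressive, and may depend arbitrarily on the target and on the trajectory so far. The backward process is only required to be *stable*. We prove that the smallest variational gap per dimension is given by a *one-dimensional martingale control problem*. It is approached, with a constant number of gradient evaluations, by a Gaussian diffusion whose diagonal noise schedule is set by *feedback* from the denoiser. For the Sherrington–Kirkpatrick model the optimal gap is zero at every temperature without an overlap gap, including the glassy phase. For the pure $p$-spin model we compute the gap as $p\to\infty$ and find that it is positive well before the shattering threshold.

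## 1 Introduction

A diffusion model consists of a forward process that destroys the data and a backward process that generates it. A Schrödinger bridge optimizes both, at a high computational price. Deng et al. (2024) proposed to optimize the forward process within a tractable linear family, which they take to be diagonal in their image experiments. They fit it to simulated backward trajectories, prove local convergence, and express the resulting loss of optimality as a variational gap. They leave an ADAM-like adaptive diffusion to future work.

Such results do not say what the best forward process can accomplish. With exact scores, every forward process that erases the data is reversed perfectly. The choice matters because the scores of some processes cannot be computed. On spin glasses, for example, isotropic diffusion runs into a phase transition along its path (Ghio et al., 2024; El Alaoui et al., 2023). This raises the question:

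<p align="center"><em>How good can a diffusion model be when its forward process is chosen optimally?</em></p>

We give an exact answer for mean-field Ising spin glasses. Our contributions are as follows.

- We prove a formula for the optimal variational gap over all coordinatewise forward processes and all stable backward processes. It holds for every finite mixture and every temperature, without any assumption on replica symmetry.
- We construct an asymptotically optimal model. It is a diagonal Gaussian diffusion with a feedback schedule, so masking, bit flips and learned autoregressive orders cannot improve on it.
- We show that this model attains the Parisi free energy of the Sherrington–Kirkpatrick (SK) model whenever the Parisi measure has no gap.
- We evaluate the formula for the pure $p$-spin model with large $p$. No coordinatewise forward process closes the gap beyond half of the shattering threshold.

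## 2 Related Works

**Learned Forward Processes.** Multivariate and learned noise schedules appear in Singhal et al. (2023), Sahoo et al. (2024) and Deng et al. (2024), and a discrete version appears in Bartosh et al. (2026). Pang et al. (2026) give an error analysis for matrix schedules. Our objective is the one used to train diffusion samplers (Zhang & Chen, 2022; Sanokowski et al., 2025) and variational autoregressive networks (Wu et al., 2019).

**Sampling Spin Glasses.** El Alaoui et al. (2023) analyzed isotropic diffusion at high temperature and ruled out stable Wasserstein sampling under replica symmetry breaking. The SK model can now be sampled for all $\beta<1$ (Lee et al., 2026; Du et al., 2026). Ghio et al. (2024) predicted that isotropic diffusion and autoregressive sampling fail before Glauber dynamics does. These analyses fix the forward process. For the continuous random energy model, Ho & Maillard (2022) studied sampling with subextensive KL error.

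**Algorithmic Thresholds.** The closest results concern optimization. Following Subag (2021) and Montanari (2019), El Alaoui et al. (2021) expressed the energy reached by message passing as a martingale control problem. Huang & Sellke (2025) proved a matching bound for overlap-concentrated algorithms and even mixtures. Our formula is a positive-temperature counterpart, in which the entropy certified by the forward process must also be controlled.

We take incremental message passing from the first group of papers, and overlap concentration and disorder interpolation from Huang and Sellke. The uniform Hessian estimate in our converse is inspired by Subag (2021) and Huang & Sellke (2023). Comparing the Hessian with a diagonal matrix is also central to Jekel et al. (2025).

## 3 Preliminaries

### 3.1 Spin Glasses

Fix a nonzero polynomial $\xi(q)=\sum_{p=2}^P\beta_p^2q^p$, which includes the temperature. The *disorder* $g=(g^{(p)})_p$ consists of tensors with independent standard Gaussian entries. The target on $\{\pm1\}^N$ is
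$$\mu_g(x)=\frac{e^{H(x)}}{Z},\qquad H(x)=\sum_p\beta_pN^{-(p-1)/2}\langle g^{(p)},x^{\otimes p}\rangle .$$
The free energy $F(\xi)=\lim_N N^{-1}\mathbb E\log Z$ exists and is given by the Parisi formula (Talagrand, 2006; Panchenko, 2014).

### 3.2 Coordinatewise Diffusion Models

A *coordinatewise diffusion model* has latent variables $y_1,\dots,y_n$, listed from the noisiest to the cleanest. The number $n$ is arbitrary. Step $k$ is specified by:

- a coordinate $i_k=i_k(g,y_{<k})$;
- a forward kernel $P_k(dy_k\mid x_{i_k},g,y_{<k})$, which sees only that coordinate of the data;
- a backward kernel $Q_k(dy_k\mid g,y_{<k})$.

The last $N$ steps are noiseless, $y_{n-N+i}=x_i$, and their backward kernels form the decoder. Write $\mathbb P_g=\mu_g(dx)\prod_kP_k$ and $\mathbb Q_g=\prod_kQ_k$ for the two laws of $(x,y)$.

**Examples.** Any process that noises the coordinates independently has this form: read its trajectory backward, one entry at a time. This covers the diagonal model of Deng et al. (2024) with any learned schedule and time grid, as well as masked and uniform discrete diffusions. Autoregressive models with adaptive orders are also included.

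**Variational Gap.** We measure a model by
$$\mathrm{Gap}_N=\frac1N\,\mathbb E\,\mathrm{KL}(\mathbb Q_g\|\mathbb P_g)=:\frac1N\mathbb E\log Z-\mathrm{ELBO}_N .$$
This divergence is the one minimized when a forward process is fitted to backward trajectories, and it vanishes for an exact bridge. It also bounds the KL divergence per dimension from the law of the output to $\mu_g$.

## 4 Feedback Diffusion Models

### 4.1 A Scalar Control Problem

Let $T=\xi'(1)$, and let $q:[0,T]\to[0,1]$ be the inverse of $\xi'$. On the compact convex set $K=\{(m,u):0\le u\le1-m^2\}$, define the continuous reward
$$R(m,u)=u-\frac{u^2}{2(1-m^2)},\qquad R(\pm1,0)=0 .$$
A *control* consists of a càdlàg martingale $(M_t)_{0\le t<T}$ and a progressive process $u$ such that
$$(M_t,u_t)\in K,\qquad d\langle M^c\rangle_t\ge u_t^2\,dt,\qquad \mathbb EM_t^2\ge q(t).$$
Here $M^c$ is the continuous martingale part, and $M_0$ may be random. Set
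$$\mathcal V(\xi)=\sup_{(M,u)}\ \mathbb E\int_0^TR(M_t,u_t)\,dt. \tag{1}$$

The martingale $M$ describes the denoiser's prediction of one coordinate. The part $u$ of its volatility is caused by the other coordinates. It gains energy at rate $u$ and loses entropy at rate $u^2/(2(1-M^2))$. The remaining volatility is caused by the coordinate's own latent variables and costs nothing.

### 4.2 From a Control to a Diffusion Model

Write $dM=u\,dB+w\,dW$. The Brownian motion $B$ can be produced from gradients of $H$ by message passing, and $W$ is the sampling noise. The matching forward process observes the coordinate with strength
$$a_t=\frac{w_t}{1-M_t^2}.$$
Like ADAM, this rule rescales each coordinate using a running second-moment estimate. Algorithm 1 is its discretization. The functions $f_j,A_j$ act entrywise. They and the constants $J,h_j,d_{jl}$ do not depend on $N$ or $g$, and are constructed in Appendix C.

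> **Algorithm 1** Feedback diffusion model
>
> Draw auxiliary Gaussians $\omega\in\mathbb R^{N\times J}$, with the same law in both directions.
>
> For $j=0,\dots,J-1$:
>
> 1. Set $m_j=f_j(z_{<j},\omega,\Delta W_{<j})$ and $a_j=A_j(z_{<j},\omega,\Delta W_{<j})$.
> 2. *Forward:* $y_j\sim\mathrm N(h_j\,a_j\odot x,\ h_jI)$. *Backward:* $y_j\sim\mathrm N(h_j\,a_j\odot m_j,\ h_jI)$.
> 3. Set $\Delta W_j=y_j-h_j\,a_j\odot m_j$ and $z_j=\nabla H(m_j)-\sum_{l<j}d_{jl}m_l$.
>
> Decode by drawing independent signs with mean $m_J=f_J(z_{<J},\omega,\Delta W_{<J})$.

Reading $\omega$ and each vector $y_j$ entry by entry shows that this is a coordinatewise model.

## 5 Variational Gap

The backward process must be restricted, since the exact posterior kernels always have zero gap. We use overlap concentration, following Huang & Sellke (2025).

Under $\mathbb Q_g$, adjoin a standard Brownian motion $(g_s)_{0\le s\le1}$ with $g_1=g$, conditionally independent of $y$ given $g$. Reveal first the disorder and then the latent variables:
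$$\mathcal F_r=\sigma(g_s:s\le r)\ \ (0\le r\le1),\qquad \mathcal F_{1+k}=\mathcal F_1\vee\sigma(y_1,\dots,y_k).$$
Let $\mathbf m_r=\mathbb E[x\mid\mathcal F_r]$, and let $x^{(r)}$ be a conditionally independent copy of $x$ given $\mathcal F_r$.

**Assumption A1** (Stability). *As $N\to\infty$,*
$$\sup_r\operatorname{Var}\big(\langle x,x^{(r)}\rangle/N\big)\to0,\qquad \max_{1\le k\le n}\mathbb E|\mathbf m_{1+k}-\mathbf m_k|^2/N\to0 .$$

The assumption places no restriction on the forward kernels.

**Lemma 1** (Lipschitz models are stable). *Suppose that, under $\mathbb Q_g$ and given the past, each latent variable before decoding is an invertible function of a fresh scalar standard Gaussian. Suppose that the decoder is a product measure whose mean is an $o(\sqrt N)$-Lipschitz function of $g$ and these Gaussians, for $g$ in a set of probability $1-o(1)$. Then A1 holds.*

**Theorem 1** (Optimal variational gap). *Let $\Gamma(\xi)=F(\xi)-\log2-\mathcal V(\xi)$.*

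*(i) Every sequence of coordinatewise diffusion models satisfying A1 has $\liminf_N\mathrm{Gap}_N\ge\Gamma(\xi)$.*

*(ii) For every $\varepsilon>0$, some instance of Algorithm 1 satisfies A1 and has $\limsup_N\mathrm{Gap}_N\le\Gamma(\xi)+\varepsilon$. It evaluates $\nabla H$ a number of times that depends only on $\xi$ and $\varepsilon$.*

The proof of (i) follows the martingale $\mathbf m_r$. A coordinatewise forward process certifies only the information that $y_k$ carries about $x_{i_k}$, so all movement of the other coordinates loses entropy. A Hessian estimate bounds the energy gained in terms of that same movement. Together these give the reward $R$.

The value also has a dual form of Parisi type, which provides certificates of optimality.

**Proposition 1** (Dual formula).
$$\mathcal V(\xi)=\inf_{V,\nu}\int_0^T\max_{|m|\le1}\Big\{\partial_tV+\frac{1-m^2}{2\,(1-(1-m^2)\,\partial_m^2V)}+\nu(t)\,(m^2-q(t))\Big\}dt .$$
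*Here $\nu\ge0$ is continuous, and $V(t,m)$ is smooth, concave in $m$, and zero for $t$ near $0$ and $T$.*

## 6 Case Studies

### 6.1 The Sherrington–Kirkpatrick Model

**Theorem 2** (Zero gap in the glassy phase). *Let $\xi(q)=\beta^2q^2/2$. If the support of the Parisi measure is an interval $[0,q_*]$, then $\Gamma(\xi)=0$.*

The hypothesis is the no-overlap-gap condition of Montanari (2019), which Parisi's solution predicts for every $\beta$. It holds with $q_*=0$ for $\beta\le1$, and Zhou (2025) proved it for $\beta$ slightly above $1$.

Under this condition, Algorithm 1 runs in time $O_{\beta,\varepsilon}(N^2)$ and has expected KL error at most $\varepsilon N$ for large $N$. This is compatible with the impossibility of stable Wasserstein sampling for $\beta>1$, because a KL error of this size allows the sampler to miss the dominant pure states.

### 6.2 The Pure $p$-Spin Model

**Theorem 3** (The gap for large $p$). *Fix $b>0$, and let $\xi(q)=\beta^2q^p$ with $\beta=b\sqrt{\log p/(2p)}$. Then*
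$$\lim_{p\to\infty}\frac{4p}{\log p}\,\Gamma(\xi)=\begin{cases}0,&b\le1,\\ b^2-4b+3+2\log b,&b>1.\end{cases}$$

The limit is positive for $b>1$, since its derivative there is $2(b-1)^2/b$.

Isotropic diffusion already meets a phase transition at $\beta\asymp p^{-1/2}$ (El Alaoui et al., 2023), which corresponds to $b\to0$. Shattering is known for $b>2$ (El Alaoui, 2024), and Glauber dynamics is predicted to equilibrate for $b<2$. Thus for $1<b<2$ and large $p$, the failure that Ghio et al. (2024) predicted for two fixed processes affects the variational gap of every stable coordinatewise model, however it is learned.

## 7 Conclusions and Future Works

We determined the best variational gap that a stable diffusion model with a learned coordinatewise forward process can reach on an Ising spin glass. A diagonal Gaussian process with feedback suffices to approach it.

The converse does not cover non-diagonal matrix schedules or general nonlinear bridges, and it concerns the path divergence rather than the output law alone. The optimal forward process is linear given the past, but it consults the denoiser and so is not simulation-free. It would be interesting to find the analogue of (1) for full matrices and for strictly simulation-free processes.

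---

# Supplementary Material

Section A gives equivalent forms of the control problem. Section B proves Theorem 1(i). Section C proves Lemma 1 and Theorem 1(ii). Section D proves Theorems 2 and 3.

**Notations.** $S(m)$ is the entropy of a sign with mean $m$, so $S(0)=\log2$ and $S''(m)=-1/(1-m^2)$. $H_s$ is the Hamiltonian with disorder $g_s$. The letter $C$ denotes constants that depend only on $\xi$ and on any subscripts. Let $\|g\|$ be $N^{-1/2}$ times the sum of the injective norms of the tensors $g^{(p)}$. A standard net argument shows that $\|g\|$ has bounded moments and is at most $C$ with probability $1-e^{-N}$. On $[-1,1]^N$,
$$\|\nabla^jH\|_{\rm op}\le C\|g\|N^{1-j/2},\qquad 0\le j\le3. \tag{2}$$

## A The Control Problem

We need one class of objects larger than the controls and one smaller.

A *plan* is a measurable family $(\pi_t)_{0<t<T}$ of probability measures on $K$ such that:

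- **(P1)** $\pi_t(m^2)\ge q(t)$ for almost every $t$;
- **(P2)** $\frac{d}{dt}\pi_t(\varphi(m))\ge\frac12\pi_t(u^2\varphi''(m))$ in distributions, for every smooth convex $\varphi$ on $[-1,1]$.

Its value is $\int_0^T\pi_t(R)\,dt$.

A *regular control* has a horizon $T'<T$ and a margin $\kappa>0$. It is a process
$$M_t=\int_0^{t\vee0}u\,dB+\int_{-1}^tw\,dW,\qquad -1\le t\le T',$$
where $B,W$ are independent Brownian motions and $u,w$ are bounded and adapted to them. We require $|M_t|\le1-\kappa$ throughout, and
$$(M_t,u_t)\in K,\qquad \xi'(\mathbb EM_t^2)\ge t+\kappa\qquad(0\le t\le T').$$
Its value is $\mathbb E\int_0^{T'}R(M_t,u_t)\,dt$.

**Lemma 2.** *The supremum of the value over plans, and over regular controls, equals $\mathcal V(\xi)$.*

*Proof.* A regular control becomes a control if it makes a martingale jump to $\pm1$ at $T'$. The marginals of a control form a plan, by Itô's formula and convexity. It remains to approximate a plan by regular controls. We use Dupire's local volatility construction and Bass's embedding.

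Symmetrize the plan under $m\mapsto-m$. Fix a small $\tau>0$, let $T'=T-3\tau$, and take $\epsilon$ small in terms of $\tau$. Let $\sigma$ have a smooth density supported in $(\tau,2\tau)$, and let $\zeta$ independently have a smooth even density supported in $[-\frac12,\frac12]$. For $t\in[0,T']$, draw $(m,u)\sim\pi_{t+\sigma}$ and put
$$(m',u')=(1-\epsilon)(m,u)+\epsilon(\zeta,0)\in K .$$
With probability $\epsilon$, replace this pair by $(U,0)$, where $U$ is uniform on $I=[-1+\epsilon/4,\,1-\epsilon/4]$. These operations lose at most $C\tau+o_\epsilon(1)$ in value. Moreover,
$$\mathbb E\,m'^2\ge q(t+\tau)-C\epsilon\ge q(t+\tau/2).$$

Let $\rho_t$ be the density of $m'$, and let $\alpha_t(z)\,dz=\mathbb E[u'^2;\,m'\in dz]$. Both are smooth on $[0,T']\times I$, where $\rho\ge\epsilon/2$. The functions $\alpha$ and $\partial_t\rho$ vanish for $|z|\ge1-\epsilon/2$. Since $\partial_t\rho$ has zero mass and zero mean, the function
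$$\ell_t(z)=\int|z-y|\,\partial_t\rho_t(y)\,dy$$
vanishes there too, and $\partial_t\rho=\frac12\partial_z^2\ell$. Applying (P2) to $m\mapsto\mathbb E\varphi((1-\epsilon)m+\epsilon\zeta)$ gives $\int\varphi''(\ell_t-\alpha_t)\ge0$ for all smooth convex $\varphi$. Hence $\ell\ge\alpha$.

Define $u=\sqrt{\alpha/\rho}$ and $w=\sqrt{(\ell-\alpha)/\rho}$, extended by zero. They are square roots of smooth, nonnegative, compactly supported functions, so they are Lipschitz in $z$. The equation
$$dM=u(t,M)\,dB+w(t,M)\,dW,\qquad M_0\sim\rho_0,$$
therefore has a unique strong solution. Since $\rho$ solves its Fokker–Planck equation, the superposition principle (Figalli, 2008) gives $M_t\sim\rho_t$. We have $u(t,z)^2=\mathbb E[u'^2\mid m'=z]$, so $(z,u(t,z))\in K$. As $R$ is concave in $u^2$, this step does not decrease the value.

Finally, write $M_0=\psi(W_0-W_{-1})$ with $\psi$ increasing. The function $\psi$ is Lipschitz because $\rho_0\ge\epsilon/2$ on $I$. On $[-1,0]$, let $M$ be the Doob martingale of $M_0$. It starts at $0$, stays in $I$, and has bounded volatility. This is a regular control. ∎

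*Proof of Proposition 1.* For any control, Itô's formula gives $\mathbb E\int_0^T(\partial_tV+\frac12u^2\partial_m^2V)\,dt\ge0$. Its value is therefore at most
$$\int_0^T\max_{(m,u)\in K}\Big\{R+\partial_tV+\tfrac12u^2\partial_m^2V+\nu\,(m^2-q)\Big\}dt .$$
Maximizing over $u$ gives the stated expression.

Conversely, the measures $dt\,\pi_t$, without (P1) and (P2), form a weakly compact convex set. The two constraints are linear. Their multipliers are $\nu$ and the finite sums $V=-\sum_l\chi_l(t)\varphi_l(m)$, where the $\chi_l$ are nonnegative test functions and the $\varphi_l$ are convex. The minimax theorem and Lemma 2 give equality. ∎

## B The Converse

### B.1 A Uniform Hessian Estimate

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $\theta>0$ and $D<\infty$ such that, for each $s\in[0,1]$, the following holds with probability $1-o(1)$, uniformly in $s$. For all $m\in[-1,1]^N$ and $\gamma\in[\varepsilon,1/\varepsilon]^N$ there is a subspace $E$ of dimension at most $D$ such that*
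$$v^\top\nabla^2H_s(m)\,v\le\sum_{i\notin J}\frac{v_i^2}{\gamma_i}+\Big(s\,\xi''\big(|m|^2/N\big)\,\bar\gamma+\varepsilon\Big)|v|^2 \tag{3}$$
*for all $v\perp E$ and all $J\subset[N]$ with $|J|\le\theta N$. Here $\bar\gamma=N^{-1}\sum_i\gamma_i$.*

The important point is that $E$ does not depend on $J$.

*Proof.* First fix $m$ and $\gamma$. Write $A=\nabla^2H_s(m)$, $\sigma^2=s\xi''(|m|^2/N)$, and
$$\Psi(v)=\min_{|J|\le\theta N}\sum_{i\notin J}v_i^2/\gamma_i .$$
For $v,v'\perp m$, differentiating the covariance of $H_s$ gives
$$\mathbb E[(v^\top Av)(v'^\top Av')]=2\sigma^2\langle v,v'\rangle^2/N.$$
For an orthonormal family $\mathbf v=(v_1,\dots,v_D)$ in $m^\perp$, put $X_{\mathbf v}=\sum_lv_l^\top Av_l$. Then $\operatorname{Var}X_{\mathbf v}=2\sigma^2D/N$, and
$$\mathbb E(X_{\mathbf v}-X_{\mathbf v'})^2=\frac{4\sigma^2}N\Big(D-\sum_{l,l'}\langle v_l,v'_{l'}\rangle^2\Big)\le\frac{4\sigma^2}N\sum_l|v_l-v_l'|^2 .$$
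Apply the Sudakov–Fernique inequality for processes with equal means, comparing $X_{\mathbf v}$ with $2\sigma N^{-1/2}\sum_l\langle z_l,v_l\rangle$ for independent standard Gaussian vectors $z_l$. This gives
$$\frac1D\,\mathbb E\sup_{\mathbf v}\Big[X_{\mathbf v}-\sum_l\Psi(v_l)\Big]\le\mathbb E\sup_{|v|=1}\Big[\frac{2\sigma\langle z,v\rangle}{\sqrt N}-\Psi(v)\Big]\le\sigma^2\bar\gamma+2\sigma(3\theta)^{1/4}.$$
For the last inequality, complete the square outside $J$, and use $\sum_{i\in J}z_i^2\le(\theta N\sum_iz_i^4)^{1/2}$ inside $J$.

Choose $\theta$ so that the last term is at most $\varepsilon/4$. By Gaussian concentration, the supremum over $\mathbf v$ is at most $D(\sigma^2\bar\gamma+\varepsilon/2)$, except with probability $\exp(-D\varepsilon^2N/(64\,\xi''(1)))$.

On this event, take a maximal orthonormal family in $m^\perp$ whose members satisfy $v^\top Av-\Psi(v)>\sigma^2\bar\gamma+\varepsilon/2$. It has fewer than $D$ members. Let $E$ be its span together with $m$. By maximality, (3) holds with $\varepsilon/2$ in place of $\varepsilon$.

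By (2), on $\{\|g_s\|\le C\}$ we can round $(m,\gamma)$ to a grid of $e^{C_\varepsilon N}$ points at a cost of $\varepsilon|v|^2/2$. For $D$ large, a union bound over this grid finishes the proof. ∎

### B.2 Proof of Theorem 1(i)

Fix $\varepsilon\in(0,1)$, take $\theta$ and $D$ from Lemma 3, and let $\delta=\min(\theta\varepsilon^2/8,\varepsilon^6)$. All $o(\cdot)$ terms refer to $N\to\infty$ with these parameters fixed.

**Step 1: Blocks.** Put
$$s_r=r\wedge1,\qquad q_r=\mathbb E|\mathbf m_r|^2/N,\qquad t_r=s_r\,\xi'(q_r).$$
All three are nondecreasing, and $t_r$ runs from $0$ to $T$. The function $q_r$ is continuous on $[0,1]$, and by A1 its later increments are $o(1)$. We can therefore split the index set into at most $C/\delta$ blocks, with $r=1$ as an endpoint, on each of which $\Delta s,\Delta q\le\delta$. Blocks before $r=1$ are *disorder blocks*. The others are *sampling blocks*.

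Fix a block. Let $\mathcal F,m,s,q$ be the values of $\mathcal F_r,\mathbf m_r,s_r,q_r$ at its start, and let $\Delta$ be the increment of $\mathbf m$. By the law of total variance,
$$\operatorname{Var}\langle x,x^{(r)}\rangle\ge\mathbb E\|\operatorname{Cov}(x\mid\mathcal F_r)\|_F^2+\operatorname{Var}|\mathbf m_r|^2 .$$
Since $\operatorname{Cov}(\Delta\mid\mathcal F)\preceq\operatorname{Cov}(x\mid\mathcal F)$, A1 gives
$$\mathbb E\|\operatorname{Cov}(\Delta\mid\mathcal F)\|_{\rm op}=o(N),\qquad |m|^2/N-q\to0,\qquad|\Delta|^2/N-\Delta q\to0, \tag{4}$$
with the last two limits in $L^2$. The third follows from $|\Delta|^2=|m+\Delta|^2-|m|^2-2\langle m,\Delta\rangle$.

Next we split $\Delta=\sum_k\Delta_k$ into martingale increments. In a sampling block these are the steps of the model, and we call $i_k$ the *own coordinate* of step $k$.

In a disorder block, let $H'=H_{s+\Delta s}-H_s$. Given $\mathcal F$, the vector $\nabla H'(m)$ is centered Gaussian. On an enlarged probability space it equals
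$$\sqrt{\Delta s\,\xi'(|m|^2/N)}\;\zeta+\sqrt{\Delta s\,\xi''(|m|^2/N)/N}\;\zeta_0\,m, \tag{5}$$
where $\zeta_0,\zeta_1,\dots,\zeta_N$ are independent standard Gaussians. Reveal $\zeta_1,\dots,\zeta_N$ one at a time and then the rest of the block, and let $\Delta_k$ be the Doob increments of $\Delta$. Step $k\le N$ has own coordinate $k$. The last step has none.

Call a pair $(k,i)$ *tame* if coordinate $i$ of the martingale is within $\varepsilon$ of $m_i$ both before and after step $k$. Call it *charged* if it is tame and either the block is a disorder block or $i\ne i_k$. Define
$$v_i=\mathbb E\Big[\sum_{k:\,(k,i)\text{ charged}}\Delta_{k,i}^2\ \Big|\ \mathcal F\Big].$$

Let $J_k$ consist of the own coordinate of step $k$ and all $i$ for which $(k,i)$ is not tame. The process $(|\sum_{l\le k}\Delta_l|^2-\delta N)_+$ is a submartingale, and by (4) its terminal mean is $o(N)$. By Doob's inequality, with probability $1-o(1)$ all partial sums have squared norm at most $2\delta N$. In that case
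$$\max_k|J_k|\le1+4\delta N/\varepsilon^2\le\theta N. \tag{6}$$

**Step 2: Entropy.** All entropies and mutual informations below are taken under $\mathbb Q$. The chain rule gives
$$N\,\mathrm{ELBO}_N=\mathbb EH(x)+\operatorname{Ent}(x\mid g)-\sum_k\mathbb E\,\mathrm{KL}\big(\mathbb Q_g(dy_k\mid x,y_{<k})\,\|\,P_k\big).$$
Since $P_k$ sees only $x_{i_k}$, the $k$th divergence is at least $I(x;y_k\mid x_{i_k},g,y_{<k})$. Also $\operatorname{Ent}(x\mid g)=\sum_kI(x;y_k\mid g,y_{<k})$. As in Barber & Agakov (2003), it follows that
$$N\,\mathrm{ELBO}_N\le\mathbb EH(x)+\sum_kI(x_{i_k};y_k\mid g,y_{<k}).$$

The $k$th summand is the expected decrease of $S$ in the own coordinate at step $k$. The total expected decrease of $S$, over all coordinates and all blocks, is at most $N\log2$.

In each step, the expected decrease in a coordinate is the expected Bregman divergence of $-S$. This divergence is nonnegative, and for a tame pair it is at least $\Delta_{k,i}^2/(2(1-m_i^2+2\varepsilon))$. Since $i_k$ is predictable, we may subtract the charged pairs from the total:
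$$N\,\mathrm{ELBO}_N\le\mathbb EH(x)+N\log2-\sum_{\rm blocks}\sum_i\mathbb E\,\frac{v_i}{2(1-m_i^2+2\varepsilon)}. \tag{7}$$

**Step 3: Energy.** The energy $\mathbb EH(x)$ is the sum over blocks of $\mathbb E[H_{s+\Delta s}(m+\Delta)-H_s(m)]$. Put $A=\nabla^2H_s(m)$, and set $H'=0$ in sampling blocks. The terms $\langle\nabla H_s(m),\Delta\rangle$ and $H'(m)$ have mean zero. By Taylor's formula, (2) and (4), a block contributes at most
$$\frac12\,\mathbb E\sum_k\Delta_k^\top A\Delta_k+\mathbb E\langle\nabla H'(m),\Delta\rangle+C\delta^{3/2}N+o(N). \tag{8}$$

Let $\gamma_i$ be $\sqrt{v_i/\Delta t}$ clipped to $[\varepsilon,1/\varepsilon]$, with $\gamma_i=1/\varepsilon$ if $\Delta t=0$. These weights are $\mathcal F$-measurable and satisfy
$$\tfrac12(v_i/\gamma_i+\gamma_i\Delta t)\le\sqrt{v_i\Delta t}+\varepsilon(v_i+\Delta t). \tag{9}$$

*The Hessian term.* Let $\Pi$ be the $\mathcal F$-measurable projection onto the subspace that Lemma 3 assigns to $(m,\gamma)$. Apply (3) to $(I-\Pi)\Delta_k$ with $J=J_k$. Removing the projection costs at most $C_\varepsilon|\Delta_k||\Pi\Delta_k|$. By (4),
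$$\mathbb E\sum_k|\Pi\Delta_k|^2=\mathbb E|\Pi\Delta|^2\le D\,\mathbb E\|\operatorname{Cov}(\Delta\mid\mathcal F)\|_{\rm op}=o(N),$$
so the total cost is $o(N)$ by Cauchy–Schwarz.

The event on which Lemma 3, (6) or $\|g_s\|\le C$ fails also contributes $o(N)$. Indeed, it has probability $o(1)$, and $\mathbb E(\sum_k|\Delta_k|^2)^2\le CN^2$ by Burkholder's inequality. Using $\mathbb E[\sum_k|\Delta_k|^2\mid\mathcal F]=\mathbb E[|\Delta|^2\mid\mathcal F]$ and (4), we obtain
$$\mathbb E\sum_k\Delta_k^\top A\Delta_k\le\mathbb E\sum_k\sum_{i\notin J_k}\frac{\Delta_{k,i}^2}{\gamma_i}+N\big(s\,\xi''(q)\,\mathbb E\bar\gamma+\varepsilon\big)\Delta q+o(N). \tag{10}$$

*The gradient term.* This appears only in disorder blocks. The second part of (5) contributes $O(\sqrt N)$. For the first part, note that $\mathbb E[\langle\zeta,\Delta\rangle\mid\mathcal F]=\sum_i\mathbb E[\zeta_i\Delta_{i,i}\mid\mathcal F]$.

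By Chebyshev's inequality, the expected fraction of pairs $(i,i)$ that are not tame is at most $2\delta/\varepsilon^2$. By Hölder's inequality with exponents $4,4,2$, these pairs contribute at most $C\delta(\delta/\varepsilon^2)^{1/4}N\le C\varepsilon\delta N$. On the tame pairs we use $ab\le(a^2/\gamma_i+\gamma_ib^2)/2$. Thus
$$\mathbb E\langle\nabla H'(m),\Delta\rangle\le\frac12\,\mathbb E\!\!\sum_{i:\,(i,i)\text{ tame}}\!\!\frac{\Delta_{i,i}^2}{\gamma_i}+\frac N2\,\xi'(q)\,\Delta s\;\mathbb E\bar\gamma+C\varepsilon\delta N+o(N). \tag{11}$$

The sums in (10) and (11) together run over exactly the charged pairs. By convexity of $\xi'$, we also have $s\xi''(q)\Delta q+\xi'(q)\Delta s\le\Delta t$. Insert these bounds into (8), apply (9), and sum over the blocks:
$$\mathbb EH(x)\le\sum_{\rm blocks}\sum_i\mathbb E\sqrt{v_i\Delta t}+C\varepsilon N+o(N). \tag{12}$$

**Step 4: The limiting plan.** Let $u_i=\min(\sqrt{v_i/\Delta t},\,1-m_i^2)$, with $u_i=0$ if $\Delta t=0$. For each $a\ge0$, the function $c\mapsto\max_{0\le u\le a}(u-u^2/(2c))$ is $\frac12$-Lipschitz. Hence
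$$\sqrt{v_i\Delta t}-\frac{v_i}{2(1-m_i^2+2\varepsilon)}\le\big(R(m_i,u_i)+\varepsilon\big)\Delta t .$$
For $t$ in the time interval of a block, let $\pi_t$ be the law of $(m_i,u_i)$ with $i$ uniform. Then (7) and (12) give
$$\mathrm{ELBO}_N\le\log2+\int_0^T\pi_t(R)\,dt+C\varepsilon+o(1). \tag{13}$$

This family is approximately a plan. Each block has $\Delta t\le C\delta$, so $\xi'(\pi_t(m^2))\ge t-C\delta$. For smooth convex $\varphi$, the Bregman argument of Step 2 gives
$$\mathbb E\big[\varphi((m+\Delta)_i)-\varphi(m_i)\mid\mathcal F\big]\ge\tfrac12(\varphi''(m_i)-C_\varphi\varepsilon)_+\,v_i\ge\tfrac12\big(u_i^2\varphi''(m_i)-C_\varphi\varepsilon\big)\Delta t .$$
Summation by parts yields, for every nonnegative $\chi\in C_c^\infty(0,T)$,
$$\int_0^T\Big[\chi'\,\pi_t(\varphi)+\tfrac12\chi\,\pi_t(u^2\varphi'')\Big]dt\le C_{\varphi,\chi}\,\varepsilon .$$

Take weak limits of $dt\,\pi_t$ on the compact set $[0,T]\times K$, first along a subsequence attaining $\limsup_N\mathrm{ELBO}_N$ and then as $\varepsilon\to0$. The limit satisfies (P1) and (P2). Since $R$ is continuous, (13) and Lemma 2 give $\limsup_N\mathrm{ELBO}_N\le\log2+\mathcal V(\xi)$. ∎

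## C The Optimal Model

### C.1 Proof of Lemma 1

Extend the decoder mean to a globally $L$-Lipschitz map into $[-1,1]^N$, with $L=o(\sqrt N)$, using Kirszbraun's theorem and clipping. This changes the quantities in A1 by $o(1)$.

Given the Gaussian inputs of both copies, the overlap is an average of independent bounded variables. Its conditional mean is an $O(L/\sqrt N)$-Lipschitz function of independent standard Gaussians. By the Poincaré inequality, its variance is $O((1+L^2)/N)$, uniformly in $r$.

The same inequality shows that revealing one scalar Gaussian changes $\mathbf m$ by at most $L^2$ in mean square. A decoding step changes only one coordinate. ∎

### C.2 State Evolution

We use Proposition 3.1 of El Alaoui et al. (2021). Give the coordinates i.i.d. seeds distributed as $\Omega$, independent of $g$, and let the functions $f_j$ be Lipschitz. Define recursively a centered Gaussian sequence $(Z_j)$, independent of $\Omega$, by
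$$X_j=f_j(Z_{<j},\Omega),\qquad \mathbb EZ_jZ_l=\xi'(\mathbb EX_jX_l),\qquad d_{jl}=\xi''(\mathbb EX_jX_l)\,\mathbb E\,\partial_{Z_l}f_j. \tag{14}$$
Run $m_j=f_j(z_{<j},\text{seeds})$ and $z_j=\nabla H(m_j)-\sum_{l<j}d_{jl}m_l$. Then the coordinate average of any pseudo-Lipschitz function of the seeds and $z_0,\dots,z_j$ converges in probability to its expectation under $(\Omega,Z_0,\dots,Z_j)$.

The cited statement has a scalar seed. We need Gaussian vector seeds and bounded smooth $f_j$ with bounded derivatives. A seed with finitely many values can be coded by one real number. The Gaussian case then follows by quantization, because (14) is continuous under this approximation and, by (2), the iterates are Lipschitz in the seeds and the coefficients.

### C.3 Proof of Theorem 1(ii)

**Step 1: Discretization.** By Lemma 2, choose a regular control with value at least $\mathcal V-\varepsilon/3$. Put $B_t=0$ for $t\le0$, and continue $B$ as a Brownian motion beyond $T'$.

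Let $X\in[-1,1]$ be measurable at time $T'$, with Doob martingale $X_t$, and let $a$ be bounded and adapted. Define
$$\mathcal J(X,a)=\mathbb E\Big[XB_{T'}+S(X)+X\int_{-1}^{T'}a\,dW-\frac12\int_{-1}^{T'}a_t^2(1-X_t^2)\,dt\Big].$$
With $u=0$ for negative times, Itô's formula gives
$$\mathbb ES(M_{T'})=\log2-\mathbb E\int_{-1}^{T'}\frac{u^2+w^2}{2(1-M^2)}\,dt.$$
Hence the choice $X=M_{T'}$ and $a=w/(1-M^2)$ gives $\mathcal J=\log2+\mathbb E\int_0^{T'}R\,dt$.

The functional $\mathcal J$ is continuous under $L^2$ convergence of $X$ and of uniformly bounded $a$. At a cost of $\varepsilon/3$, we can therefore arrange the following on a finite grid $-1=t_0<\dots<t_J=T'$:

- $X$ is a smooth function of the increments of $(B,W)$, with bounded derivatives;
- on $[t_j,t_{j+1})$, the process $a$ is a bounded function of the same kind of the earlier increments;
- $\xi'(\mathbb EX_t^2)\ge t+\kappa/2$ on $[0,T']$.

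Write $X_j=X_{t_j}$ and $h_j=t_{j+1}-t_j$. Refine the grid so that it contains $0$, has mesh below $\kappa/2$, and replacing $X_t$ by $X_j$ on $[t_j,t_{j+1})$ changes $\mathcal J$ by at most $\varepsilon/3$. The resulting quantity $\mathcal J'$ is at least $\log2+\mathcal V-\varepsilon$.

**Step 2: Producing $B$ from gradients.** Let $q_j=\mathbb EX_j^2$, $\theta_j=\xi'(q_j)$ and $Z_j=B_{\theta_j}$. The margin ensures that $\theta_j\ge t_{j+1}$ for $j<J$, and that $\theta_J\ge T'$.

Regress $B_{t_{j+1}}$ on $Z_0,\dots,Z_J$ and $B_{t_0},\dots,B_{t_j}$. Because $\theta_j\ge t_{j+1}$, the regression needs only $Z_0,\dots,Z_j$ among the $Z$'s. The residuals are independent of one another and of $Z$. Thus $B_{t_{j+1}}$ is a linear function of $Z_0,\dots,Z_j$ and a standard Gaussian vector $\omega\in\mathbb R^J$ independent of $(Z,W)$.

Substituting these expressions defines the functions of Algorithm 1:
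$$X_j=f_j(Z_{<j},\omega,\Delta W_{<j}),\qquad a_{t_j}=A_j(Z_{<j},\omega,\Delta W_{<j}).$$
Since $(X_j)$ is a martingale, $\xi'(\mathbb EX_jX_l)=\theta_{j\wedge l}=\mathbb EZ_jZ_l$. These variables therefore solve (14) with seed $\Omega=(\omega,\Delta W)$, and we take $d_{jl}$ from (14).

Under the backward law, the $\Delta W_j$ in Algorithm 1 are independent Gaussians, so state evolution applies. By (2), $m_J$ is $O(1)$-Lipschitz in $(g,\omega,\Delta W)$ on $\{\|g\|\le C\}$. Lemma 1 gives A1.

**Step 3: The ELBO.** Computing the Gaussian density ratios gives
$$N\,\mathrm{ELBO}_N=\mathbb E\Big[H(x)+\sum_iS(m_{J,i})+\sum_{j<J}\Big(\langle a_j\odot(x-m_j),\Delta W_j\rangle-\frac{h_j}2|a_j\odot(x-m_j)|^2\Big)\Big].$$
After division by $N$, all terms are uniformly integrable. Average over the final signs, apply state evolution, and use the martingale property of $(X_j)$. The terms other than $H(x)$ then converge to the last three terms of $\mathcal J'$.

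It remains to show that $\mathbb EH(x)/N\to\mathbb E[XB_{T'}]$. Rounding preserves the mean of every monomial with distinct indices. For each $p$, the terms with a repeated index define a multilinear form that has variance $O(1)$ at each of the $2^{pN}$ tuples of vertices. Its expected maximum absolute value on the cubes is therefore $O(\sqrt N)$. Hence $\mathbb EH(x)=\mathbb EH(m_J)+O(\sqrt N)$.

For $\lambda\in[0,1]$, apply state evolution with $\lambda f_J$ in place of $f_J$. Gaussian integration by parts gives
$$\frac1N\langle m_J,\nabla H(\lambda m_J)\rangle\to\sum_{l<J}\mathbb E[\partial_{Z_l}f_J]\,\big(\xi'(\lambda q_l)+\lambda q_l\,\xi''(\lambda q_l)\big).$$
Integrating over $\lambda$, with domination from (2), yields
$$\frac1N\mathbb EH(m_J)\to\sum_{l<J}\mathbb E[\partial_{Z_l}f_J]\,\theta_l=\mathbb E[XZ_J]=\mathbb E[XB_{T'}].$$
The last equality uses $\theta_J\ge T'$. Thus $\mathrm{ELBO}_N\to\mathcal J'$. ∎

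## D The Case Studies

### D.1 Proof of Theorem 2

We use the following standard facts (Auffinger & Chen, 2015; Jagannath & Tobasco, 2017). Let $\zeta$ be the distribution function of the Parisi measure, and let $\Phi$ solve
$$\partial_q\Phi+\tfrac{\beta^2}2(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad\Phi(1,x)=\log2\cosh x .$$
Then $F=\Phi(0,0)-\frac{\beta^2}2\int_0^1q\zeta(q)\,dq$. The function $\Phi$ is even and convex in $x$, and $\Phi_x$ depends continuously on $\zeta\in L^1$.

Let $dX=\beta^2\zeta\Phi_x\,dq+\beta\,dB$ with $X_0=0$, and put $M_q=\Phi_x(q,X_q)$ and $u_q=\Phi_{xx}(q,X_q)$. Then $dM=\beta u\,dB$, and $u$ has drift $-\beta^2\zeta u^2$. On the support of the Parisi measure,
$$\mathbb EM_q^2=q,\qquad\beta^2\,\mathbb Eu_q^2\le1. \tag{15}$$
Since $\zeta\le1$ and $u_1=1-M_1^2$, the process $u+M^2$ is a submartingale ending at $1$. Hence $(M_q,u_q)\in K$.

**The interval $[0,q_*]$.** Here we use $(M,u)$ as the control, with time $t=\beta^2q$. Put $U=\beta^2\int_0^{q_*}\mathbb Eu\,dq$ and $Y=\beta^2\int_0^{q_*}q\zeta\,dq$. By Itô's formula for $S$, the reward earned is $U+\mathbb ES(M_{q_*})-\log2$. Itô's formula and (15) also give
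$$\mathbb E\Phi(q_*,X_{q_*})=\Phi(0,0)+Y/2,\qquad\mathbb E[X_{q_*}M_{q_*}]=U+Y .$$
We have $\Phi(q_*,x)=\log2\cosh x+\beta^2(1-q_*)/2$ and $\log2\cosh x=S(\tanh x)+x\tanh x$. Combining these identities gives
$$F=U+\mathbb ES(M_{q_*})+\beta^2(1-q_*)^2/4 .$$
It therefore suffices to continue the control with $u=1-M^2$ and $\mathbb EM^2=q$, since that earns exactly the last term.

**The interval $[q_*,1)$.** Let $d\tilde X_s=\tanh\tilde X_s\,ds+d\tilde B_s$ with $\tilde X_0=X_{q_*}$. Then $\tanh\tilde X$ is a martingale with volatility $\operatorname{sech}^2\tilde X$. The function $\psi(s)=\mathbb E\tanh^2\tilde X_s$ increases from $q_*$ to $1$, and
$$\psi'=\mathbb E\operatorname{sech}^4\tilde X,\qquad\psi''=\mathbb E\big[4\operatorname{sech}^4\tilde X-6\operatorname{sech}^6\tilde X\big].$$

We claim that $\psi''\le0$. Write the law of $\tilde X_s$ as $\cosh x\;r_s(dx)$. We first show that $r_s$ is symmetric and unimodal.

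Suppose that $\zeta$ is a step function, and consider the measure $e^{-\zeta(q)\Phi(q,\cdot)}\operatorname{Law}(X_q)$. Where $\zeta$ is constant, $X$ is a Doob transform of Brownian motion, so this measure evolves by the heat flow. At a jump of $\zeta$, it is multiplied by an even function that decreases in $|x|$. Both operations preserve symmetric unimodality, so $r_0$ has this property. For general $\zeta$, approximate by step functions equal to $1$ on $[q_*,1]$. Finally, $r_s=e^{-s/2}\,r_0*\mathrm N(0,s)$.

Now $\psi''=\int(4\operatorname{sech}^3x-6\operatorname{sech}^5x)\,r_s(dx)$. The integrand is negative on a symmetric interval and positive outside it. Its Lebesgue integral is $2\pi-9\pi/4<0$, so its integral over every symmetric interval is negative. A symmetric unimodal measure is a mixture of uniform measures on such intervals, which proves the claim.

By (15), $\beta^2\psi'(s)\le\beta^2\psi'(0)\le1$. Define $s(t)$ by $\psi(s(t))=t/\beta^2$. Then $s'\ge1$, so $M=\tanh\tilde X_{s(t)}$ satisfies $d\langle M\rangle\ge(1-M^2)^2dt$. This is the required continuation.

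Thus $\Gamma\le0$. Theorem 1(ii) gives $\Gamma\ge0$. ∎

### D.2 Proof of Theorem 3

For $\beta^2<\frac12$ we have $\mathbb EZ^2/(\mathbb EZ)^2\le(1-2\beta^2)^{-1/2}$. The second moment method and Gaussian concentration then give $F=\log2+\beta^2/2$.

Put $\ell=\frac12\log p$, so that $T=b^2\ell$. Let $e(t)=1-q(t)=1-(t/T)^{1/(p-1)}$. Then
$$e(t)\le\frac{\log(T/t)}{p-1},\qquad p\,e(Tz)\to\log(1/z)\quad(0<z\le1).$$
For a control, write $c_t=1-M_t^2$ and $u_t=\lambda_tc_t$. The constraint is $\mathbb Ec_t\le e(t)$, and the reward is $c_tf(\lambda_t)$, where $f(\lambda)=(\lambda\wedge1)-(\lambda\wedge1)^2/2$.

For $h>0$, define
$$G_h(t)=t\,f\big(\sqrt{h/t}\big),\qquad I(h)=\int_0^TG_h'(t)\log(T/t)\,dt=\int_0^T\frac{G_h(t)}t\,dt .$$
We have $0\le G_h'\le\frac12$. Direct integration gives $I(\ell)=\ell b^2/2$ for $b\le1$, and $I(\ell)=\frac\ell2(4b-3-2\log b)$ for $b>1$. Also $I((1\pm\eta)\ell)=I(\ell)+O(\eta\ell)$. It therefore suffices to show that $p\,\mathcal V=I(\ell)+o(\ell)$.

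**Upper bound.** Take a regular control and a small $\eta>0$. Put $h=(1+\eta)\ell$, and let $\sigma$ be the first time at which $\int_{\eta T}^t\lambda_s^2\,ds=h$.

The reward before $\eta T$ is at most $\frac12\int_0^{\eta T}e=O(\eta\log(1/\eta))\,\ell/p$.

For $\alpha\in[\frac12,1)$, the function $\varphi=(1-m^2)^\alpha$ is concave and satisfies $\frac12(1-m^2)^2\varphi''\le-2\alpha(1-\alpha)\varphi$. Thus $c_t^\alpha\exp(2\alpha(1-\alpha)\int_{\eta T}^t\lambda^2)$ is a supermartingale. Choosing $\alpha>1/(1+\eta)$ gives
$$\mathbb E[c_\sigma;\ \sigma\le T']\le e(\eta T)^\alpha\,p^{-\alpha(1-\alpha)(1+\eta)}=o(1/p).$$
Since $c$ is a supermartingale, the reward after $\sigma$ is $o(\ell/p)$.

For the remaining period, Jensen's inequality gives
$$D_t:=\int_0^tf(\lambda_s)\mathbf 1_{[\eta T,\sigma]}(s)\,ds-G_h(t)\le0 .$$
Since $c+\langle M\rangle$ is a martingale, integration by parts yields
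$$\mathbb E\int_0^{T'}c\,dD=\mathbb E[c_{T'}D_{T'}]+\mathbb E\int_0^{T'}D\,d\langle M\rangle\le0.$$
The reward on $[\eta T,\sigma]$ is therefore at most $\int_0^TG_h'\,e\le I(h)/(p-1)$. All these bounds are uniform over regular controls. Let $p\to\infty$ and then $\eta\to0$.

**Lower bound.** Fix $k>0$ and a small $\eta>0$. Put $c_0=k/p$ and $h=(1-\eta)\ell$. Let $X$ be a uniform sign. Let $\tau$ be an independent time, known from the start, with $\mathbb P(\tau>t)=\min(1,e(t)/c_0)$. Make the following observations.

1. At time $0$, observe $X$ with error probability $\epsilon_0<\frac12$, where $4\epsilon_0(1-\epsilon_0)=c_0$.
2. For $t<\tau$, observe $\lambda tX+B_t$, where $\lambda=\min(1,\sqrt{h/\tau})$.
3. At time $\tau$, observe $X$ exactly.

The posterior mean $M$, with $u_t=\lambda c_t$, is a control, because $\mathbb Ec_t\le c_0\,\mathbb P(\tau>t)\le e(t)$.

Let $h_0=\frac12\log((1-\epsilon_0)/\epsilon_0)$, so that $h_0/\ell\to1$. If the first observation is wrong, then for $t<\tau$,
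$$XM_t=\tanh(-h_0+\lambda^2t+\lambda XB_t).$$
Since $\lambda^2t\le h$, this tends to $-1$ in probability, uniformly in $t<\tau$. The posterior probability that $M_t$ has the wrong sign is $(1-|M_t|)/2$. Hence, for $t<\tau$,
$$\mathbb E[c_t\mid\tau]=\mathbb E\big[2(1+|M_t|)\mathbf 1_{\{XM_t<0\}}\mid\tau\big]\ge(4-o(1))\,\epsilon_0=(1-o(1))\,c_0 .$$
The value of this control is thus at least
$$(1-o(1))\,c_0\,\mathbb EG_h(\tau)=(1-o(1))\int_0^TG_h'(t)\min(k/p,\,e(t))\,dt .$$
Let $p\to\infty$, then $k\to\infty$, and then $\eta\to0$. This matches the upper bound. ∎
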